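\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hj}{\hat{\jmath}}
\newcommand{\hi}{\hat{\imath}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp rates for global spectral fluctuations]{Sharp rates for global spectral fluctuations in the Gaussian Unitary Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

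\begin{abstract}
Webb showed that the field of fluctuations of the GUE eigenvalues converges in law to a log-correlated Gaussian field in a Sobolev space of index $-\alpha$, provided $\alpha>3$. We prove convergence for all $\alpha>0$ and find the exact order of the Wasserstein distance to the limit. It is $N^{-\alpha}$ for $\alpha<1/4$, $N^{-(2\alpha+1)/6}$ for $1/4<\alpha<3/2$, and $N^{-2/3}$ for $\alpha>3/2$, with an extra factor $\sqrt{\log N}$ at the two transitions. The upper bounds hold for the Gaussian $\beta$-ensemble with any fixed $\beta>0$. So do the lower bounds, except possibly for one value $\beta<2$ when $\alpha\geq 3/2$. The lower bounds for $\alpha\geq3/2$ use the published numerical value of the Tracy--Widom mean.
\end{abstract}

\maketitle

\section{Introduction}

This note determines how far the spectrum of an $N\times N$ GUE matrix is from the Gaussian field that describes its fluctuations. Webb \cite{webb} arranged the displacements of all $N$ eigenvalues, each in units of the local spacing, into a step function $X_N$ on $(-1,1)$. Starting from Johansson's central limit theorem \cite{johansson}, he proved that $\pi X_N$ converges in law to a log-correlated Gaussian field $X$ in a Sobolev space $\mathcal S_{-\alpha}$ when $\alpha>3$. The limit lies in $\mathcal S_{-\alpha}$ exactly when $\alpha>0$. The proof is by compactness and gives no rate.

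Related fields are now known to converge in stronger topologies. Fyodorov, Khoruzhenko and Simm \cite{fks} treated the logarithm of the GUE characteristic polynomial for $\alpha>1/2$. Cipolloni and Lopatto \cite{cl}, building on \cite{ls}, reached every $\alpha>0$ for the log-determinant and the counting function of smooth Wigner matrices. Their theorem, which is the closest to ours, concerns compact intervals in the bulk and has no rate. For $\beta$-ensembles, Zhang \cite{zhang} proved the central limit theorem for bulk test functions in $H^{1/2+\eps}$ when $\beta\leq2$. Bourgade, Mody and Pain \cite{bmp} extended Gustavsson's theorem \cite{gustavsson} on finitely many eigenvalues to all $\beta>0$. Rates are known for smooth linear statistics \cite{llw,ahmp}, and Lambert and Paquette \cite{lp} coupled the characteristic polynomial with a Gaussian field off the spectrum. We know of no earlier determination of the rate for the whole field in a Sobolev norm.

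For the GUE we find this rate up to a constant factor, for every $\alpha>0$ and with the spectral edges included. There are three regimes. The bulk spacing sets the rate for $\alpha<1/4$, the edge spacing sets it for $1/4<\alpha<3/2$, and a bias of the extreme eigenvalues sets it for $\alpha>3/2$. In particular, in Webb's range $\alpha>3$ the Wasserstein distance is of exact order $N^{-2/3}$. The same results hold for the Gaussian $\beta$-ensemble with any fixed $\beta>0$, except that the lower bound for $\alpha\geq3/2$ may miss one value of $\beta$ in $(0,2)$. That lower bound also uses one published numerical fact, namely that the mean of the GUE Tracy--Widom law is below $-1.75$.

For the upper bound we drive Dyson Brownian motion and its Ornstein--Uhlenbeck limit (see \cite{israelsson}) with one white noise, and compare them along complex characteristics. Coupling through a common noise is used for pairs of Dyson Brownian motions in \cite{beyy}, and characteristics are used to prove central limit theorems in \cite{hl,ah}. Our a priori estimates come from the loop equation method of \cite{bmp}. The main difficulty is to lose no power of $\log N$, although $X_N$ has size $\sqrt{\log N}$ in the bulk. We deal with it by translating the particle system by a random amount adapted to the point and the scale under study.

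Section \ref{sec:main} contains the definitions, the theorems, and the results we quote. Section \ref{sec:heur} explains the exponents informally, and Section \ref{sec:proof} contains the proofs.

We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants may depend on $\beta$ and on fixed exponents such as $\alpha,p,\eps,\delta$, but not on $N\geq2$. The norm of $L^p(\Prob)$ is written $\|\cdot\|_{L^p}$.

\section{Notation, main results, and input from the literature}\label{sec:main}

\subsection{The ensemble and two fluctuation fields}

\begin{definition}
For $\beta>0$, the Gaussian $\beta$-ensemble is the law on $\{\lambda_1\leq\dots\leq\lambda_N\}$ with density proportional to
\begin{equation}\label{eq:gbe}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\, e^{-\beta N\sum_i\lambda_i^2}.
\end{equation}
We put $\kappa=\frac1{2\beta}-\frac14$.
\end{definition}

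The case $\beta=2$ is the GUE as normalized in \cite{webb}. By homogeneity, $\beta N\sum\lambda_i^2$ has the Gamma law with shape $N/2+\beta N(N-1)/4$. In particular $\E\sum\lambda_i^2=N/4+\kappa$.

\begin{definition}
Let $\sigma(x)=\frac2\pi\sqrt{1-x^2}$, and define $\gamma_j\in[-1,1]$ by $\int_{-1}^{\gamma_j}\sigma=j/N$. Set
\[
I_j=(\gamma_{j-1},\gamma_j],\qquad d_j=|I_j|,\qquad \bar\gamma_j=N\int_{I_j}x\sigma(x)\,dx,\qquad u_j=\lambda_j-\bar\gamma_j .
\]
For $x\in I_j$ let $\lambda(x)=\lambda_j$ and
\[
X_N(x)=N\sigma(\gamma_j)u_j,\qquad Y_N(x)=N\sigma(x)(\lambda(x)-x).
\]
\end{definition}

Here $X_N$ is Webb's field and $Y_N$ is the usual quantile process. We use the coordinate $x=-\cos\theta$, $\theta\in(0,\pi)$, and identify functions of $x$ with functions of $\theta$. Write $\gamma_j=-\cos\theta_j$, $J_j=(\theta_{j-1},\theta_j]$, $\hj=\min(j,N+1-j)$, and
\[
n(\theta)=N\sin^3\theta,\qquad \ell(\theta)=\frac1{N\sin^2\theta}.
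\]
Since $\int_{J_j}\sin^2\theta\,d\theta=\pi/(2N)$, we have
\begin{equation}\label{eq:cells}
d_j\asymp N^{-2/3}\hj^{-1/3},\qquad |J_j|\asymp N^{-1/3}\hj^{-2/3},\qquad \hj\asymp1+n(\theta)\quad(\theta\in J_j).
\end{equation}

\subsection{Sobolev spaces}

\begin{definition}
Let $\hat f_k=\frac2\pi\int_0^\pi f\sin k\theta\,d\theta$. For $\alpha\in\R$, $\mathcal S_\alpha$ is the Hilbert space of real formal sine series with
\[
\|f\|_\alpha^2=\sum_{k\geq1}\hat f_k^2\,(1+(k-1)^2)^\alpha<\infty .
\]
For random elements $f,g$ of $\mathcal S_{-\alpha}$, the Wasserstein distance $\W_{p,\alpha}(f,g)$ is the infimum of $(\E\|f-g\|_{-\alpha}^p)^{1/p}$ over all couplings.
\end{definition}

Up to the sign $(-1)^{k-1}$, $\hat f_k$ is the coefficient $s_{k-1}(f)$ of \cite{webb}, so the spaces and norms are the same as there.

We estimate these norms through an analytic function. For $w=\theta+\ii v$ with $\theta\in(0,\pi)$ and $v>0$ we always write
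\[
z=-\cos w,\qquad y=\im z=\sin\theta\sinh v .
\]
Since $|\sin w|^2=\sin^2\theta+\sinh^2v$,
\begin{equation}\label{eq:sinw}
|\sin w|/y\leq 1/v+1/\sin\theta .
\end{equation}
For $x=-\cos\phi$, summing a geometric series gives
\begin{equation}\label{eq:series}
2\sum_{k\geq1}e^{\ii kw}\sin k\phi=\frac{\sin\phi}{x-z}.
\end{equation}
Define $\T f$ on the upper half-plane by the series below. If $f$ is a bounded function, the second equality follows by differentiating \eqref{eq:series}:
\begin{equation}\label{eq:T}
\T f(w)=\sum_{k\geq1}\ii k\hat f_ke^{\ii kw}=\frac{\sin w}{\pi}\int_{-1}^1\frac{f(x)}{(z-x)^2}\,dx .
\end{equation}
It will be enough to control $\T f$ on
\[
\Omega=\{\theta+\ii\eta:\ 0<\theta<\pi,\ 0<\eta\leq\sin\theta\}.
\]
This is a statement about dominating sets for Bergman spaces, in the sense of Luecking \cite{luecking}. We prove it directly.

\begin{lemma}\label{le:norm}
For $\alpha>0$ and $f\in\mathcal S_{-\alpha}$,
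\[
\|f\|_{-\alpha}^2\lesssim\iint_\Omega\eta^{2\alpha+1}|\T f(\theta+\ii\eta)|^2\,d\theta\,d\eta .
\]
\end{lemma}

\begin{proof}
Let $I_\Omega$ be the right side, and let $I$ be the same integral over $(-\pi,\pi)\times(0,\infty)$. By Parseval, both $I$ and its part over $\eta\leq1/4$ are comparable to $\|f\|_{-\alpha}^2$. Consider the rectangles
\[
D=[-4,4]\times[1,2],\quad D'=(-9,9)\times(\tfrac12,3),\quad D''=[6,8]\times[1,2].
\]
For each $\delta>0$ there is $C_\delta$ such that every analytic $h$ on $D'$ satisfies
\[
\int_D|h|^2\leq\delta\int_{D'}|h|^2+C_\delta\int_{D''}|h|^2 .
\]
Otherwise Montel's theorem would produce an analytic function with $\int_D|h|^2=1$ that vanishes on $D''$.

Apply this to $\T f$ on $\tau D'$ and $\pi+\tau D'$ for $\tau=2^{-r}$, $r\geq3$, multiply by $\tau^{2\alpha+1}$, and sum. Modulo $2\pi$, the copies of $D$ cover $\{|\sin\theta|<\eta\leq1/4\}$, the copies of $D'$ have bounded overlap, and the copies of $D''$ lie in $\Omega$ or its mirror image. As $|\T f|$ is even in $\theta$, we obtain $I\leq C\delta I+C'_\delta I_\Omega$. Since $I<\infty$, a small $\delta$ gives the claim.
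\end{proof}

\begin{lemma}\label{le:kernel}
Let $x=-\cos\phi$, $w=\theta+\ii v$ and $\rho=\sinh v+|\theta-\phi|$. Then
\begin{equation}\label{eq:dist}
\tfrac14(\sin\theta+\sin\phi)\rho\leq|z-x|\leq\rho(\rho+\sin\theta).
\end{equation}
For a bounded function $f$ and $w=\theta+\ii\eta\in\Omega$,
\begin{equation}\label{eq:kernel}
\eta|\T f(w)|\lesssim\int_0^\pi|f(\phi)|\,\frac{\sin\theta\sin\phi}{(\sin\theta+\sin\phi)^2}\,\frac{\eta\,d\phi}{(\eta+|\theta-\phi|)^2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $|z-x|^2=(\cosh v-\cos(\theta+\phi))(\cosh v-\cos(\theta-\phi))$. This is symmetric in $\theta,\phi$, so $|z-x|\geq\max(\sin\theta,\sin\phi)\sinh v$. It is increasing in $v$, so
\[
|z-x|\geq|\cos\theta-\cos\phi|\geq\tfrac12(\sin\theta+\sin\phi)|\theta-\phi|,
\]
by concavity of the sine. This proves the lower bound. For the upper bound, add $|z+\cos\theta|\leq\sinh^2v+y$ and $|\cos\theta-\cos\phi|\leq(\sin\theta+|\theta-\phi|)|\theta-\phi|$. Finally, \eqref{eq:kernel} follows from \eqref{eq:T} and \eqref{eq:dist}, because $|\sin w|\lesssim\sin\theta$ on $\Omega$.
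\end{proof}

\subsection{Main results}

\begin{definition}
With $(\xi_k)$ independent standard Gaussians, let
\[
X=\sum_{k\geq1}\frac{\xi_k}{\sqrt k}\sin k\theta,\qquad Z=\sqrt{2/\beta}\,X+2\kappa\arcsin x .
\]
For $\alpha>0$ let
\[
r_N(\alpha)=\begin{cases}
N^{-\alpha},&0<\alpha<1/4,\\
N^{-1/4}\sqrt{\log N},&\alpha=1/4,\\
N^{-(2\alpha+1)/6},&1/4<\alpha<3/2,\\
N^{-2/3}\sqrt{\log N},&\alpha=3/2,\\
N^{-2/3},&\alpha>3/2.
\end{cases}
\]
\end{definition}

The $\hat Z_k$ are independent Gaussians of variance $2/(\beta k)$. Their means are $\mu_k=-4\kappa/k$ for even $k$ and $\mu_k=0$ for odd $k$. For the GUE, $Z=X$.

\begin{theorem}\label{th:main}
Fix $\beta>0$.
\begin{itemize}
\item[1.] For each $N\geq2$ there is a coupling of the ensemble and $Z$ such that, for all $\alpha>0$ and $1\leq p<\infty$,
\[
\big(\E\|\pi X_N-Z\|_{-\alpha}^p\big)^{1/p}\leq C(\alpha,\beta,p)\,r_N(\alpha).
\]
\item[2.] If $0<\alpha<3/2$, then $\W_{1,\alpha}(\pi X_N,Z)\gtrsim r_N(\alpha)$.
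\item[3.] If $\alpha\geq3/2$, the same lower bound holds for large $N$, unless $\beta$ takes one possible exceptional value. That value lies in $(0,2)$ and does not depend on $\alpha$.
\end{itemize}
In particular, for the GUE, $\W_{p,\alpha}(\pi X_N,X)\asymp r_N(\alpha)$ as $N\to\infty$, for all $\alpha>0$ and $1\leq p<\infty$.
\end{theorem}

\begin{remark}
Part 1 implies convergence in law in $\mathcal S_{-\alpha}$ for every $\alpha>0$. This range is optimal, since almost surely $Z\notin\mathcal S_0$.
\end{remark}

The rate stops improving at $N^{-2/3}$ because $X_N$ evaluates $\sigma$ at an endpoint of each cell. The quantile process does better.

\begin{theorem}\label{th:quant}
Fix $\beta>0$ and $1\leq p<\infty$. Then $\W_{p,\alpha}(\pi Y_N,Z)$ is of exact order $r_N(\alpha)$ for $0<\alpha\leq1/4$, and of exact order $N^{-(2\alpha+1)/6}$ for $1/4<\alpha<5/2$. For $\alpha\geq5/2$ and every $\eps>0$,
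\[
N^{-1}\lesssim\W_{p,\alpha}(\pi Y_N,Z)\lesssim N^{-1+\eps}.
\]
\end{theorem}

\subsection{Results on the edge of the spectrum}

\begin{proposition}[{\cite[Corollary 1.6]{bmp}}]\label{prop:tail}
Let $\Gamma=N^{2/3}(\max_i|\lambda_i|-1)_+$. Then $\Prob(\Gamma>t)\leq Ce^{-ct^{3/4}}$ for $0\leq t\leq N^{2/3}$.
\end{proposition}

It follows that all moments of $\Gamma$ are bounded in $N$. On the event $\Gamma>N^{2/3}$ one uses Cauchy--Schwarz and the Gamma law of $\sum\lambda_i^2$.

The next facts are needed only for part 3 of Theorem \ref{th:main}.

\begin{proposition}\label{prop:airy}
Let $\Lambda_1\leq\Lambda_2\leq\cdots$ be the Dirichlet eigenvalues of $-\frac{d^2}{dx^2}+x+\tau B'(x)$ on $(0,\infty)$, where $B$ is a Brownian motion.
\begin{itemize}
\item[1.] \cite{rrv} The $\Lambda_j$ are the min-max values of the associated quadratic form, whose domain does not depend on $\tau$. If $\tau=2/\sqrt\beta$, then $2N^{2/3}(1+\lambda_j)\to\Lambda_j$ in law for each fixed $j$.
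\item[2.] \cite{tw} For $\beta=2$, the point process $(\Lambda_j)$ has intensity $\Ai'(-t)^2+t\Ai(-t)^2$, and $-\Lambda_1$ has the GUE Tracy--Widom law.
\item[3.] \cite{bornemann} For $\beta=2$, $\E\Lambda_1=1.77108\ldots$
\end{itemize}
\end{proposition}

Part 3 is a numerical evaluation. We use only the inequality $\E\Lambda_1>1.75$.

\subsection{Dyson Brownian motion}

\begin{proposition}[\cite{cepa}; see also \cite{asz}]\label{prop:dbm}
Let $\beta>0$, and let $B_1,\dots,B_N$ be independent Brownian motions. The system
\begin{equation}\label{eq:dbm}
d\lambda_i=\frac{dB_i}{\sqrt{\beta N}}+\Big(-\lambda_i+\frac1{2N}\sum_{k\neq i}\frac1{\lambda_i-\lambda_k}\Big)dt
\end{equation}
has a unique ordered strong solution, and each term of the drift is locally integrable in time. This is the Langevin diffusion of the log-concave law \eqref{eq:gbe}, and it is reversible with respect to that law.
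\end{proposition}

For the stationary solution and any set $\mathcal B$ of $L$ indices, it follows that
\begin{equation}\label{eq:lz}
\Big\|\frac1L\sum_{i\in\mathcal B}(\lambda_i(t)-\lambda_i(s))\Big\|_{L^p}\lesssim\sqrt{\frac{|t-s|}{NL}} .
\end{equation}
This is the forward-backward argument of Lyons and Zheng \cite{lz}. The increment of the average, minus the integral of its drift, is a centered Gaussian of variance $|t-s|/(\beta NL)$. By reversibility, so is the negative of the increment minus the same integral. Subtracting the two gives \eqref{eq:lz}.

\section{Some heuristic comments about the exponents}\label{sec:heur}

Nothing in this section is used in the proofs.

Inside a cell $J_j$ the field $X_N$ is constant, while $Z$ keeps oscillating. These oscillations contribute about $|J_j|^{2\alpha+1}$ to the squared distance. By \eqref{eq:cells},
\begin{equation}\label{eq:cellsum}
\sum_j|J_j|^{2\alpha+1}\asymp N^{-(2\alpha+1)/3}\sum_{j=1}^Nj^{-(4\alpha+2)/3}.
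\end{equation}
The bulk dominates this sum for $\alpha<1/4$, and the edges dominate it for $\alpha>1/4$.

The second transition comes from the mean. We have $\int X_N\,dx=\sum_jN\sigma(\gamma_j)d_ju_j$, and the weights $N\sigma(\gamma_j)d_j$ differ from one by about $1/\hj$. Near the edges $\E u_j$ has order $N^{-2/3}$, so one expects a bias of this order.

To match these obstructions we compare the fields in windows containing $M$ eigenvalues, aiming at an error close to $1/M$. In the bulk, such a window is displaced by about $\sqrt{\log N}$ spacings, which would spoil the estimate for small $M$. However, the window moves almost as a whole, and \eqref{eq:dbm} is invariant under $\lambda_i\mapsto\lambda_i-ae^{-t}$. So the common displacement can be removed without changing the noise.

\section{Proof of Theorems \ref{th:main} and \ref{th:quant}}\label{sec:proof}

We first prove moment bounds in equilibrium. We then construct the coupling and estimate $\T(\pi Y_N-Z)$ and $\T(Y_N-X_N)$ at each point of $\Omega$. The lower bounds come last.

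\subsection{Moment bounds}

The Stieltjes transform $m(z)=\int\sigma(x)(z-x)^{-1}dx$ equals $-2e^{\ii w}$. It solves $m^2-4zm+4=0$, and the other root is $\tilde m=-2e^{-\ii w}$. Put
\begin{gather*}
F(z)=\sum_i\log(z-\lambda_i)-N\int\log(z-x)\sigma(x)\,dx,\qquad g(z)=\sum_i\frac1{z-\lambda_i},\\
S=F'=g-Nm,\qquad \Phi(w)=\partial_wF(z)=S(z)\sin w .
\end{gather*}
The following is a version of the local law of \cite{bmp}, on a domain that is stable under increasing $v$.

\begin{lemma}\label{le:local}
If $v\geq\ell(\theta)$, then $\|S(z)\|_{L^p}\lesssim1/y$ for every $p$.
\end{lemma}

\begin{proof}
Let $s=g/N$, $\Delta=s-m$ and $\delta=1/(Ny)$. Then $\delta\leq\sin\theta$. Since $\im s<0$ and $\im\tilde m=2e^v\sin\theta$,
\begin{equation}\label{eq:stab}
|s-\tilde m|\geq\max(|\im s|,\delta).
\end{equation}
For an integer $r\geq1$ let $h=h(s)=|\Delta|^{2r-2}\overline\Delta/(s-\tilde m)$. Integrate the vector field $(h/(z-\lambda_i))_i$ by parts against \eqref{eq:gbe}. The density vanishes on the boundary, so
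\[
\E\Big[h\Big(\frac{\beta N^2}2(s-m)(s-\tilde m)+\Big(\frac\beta2-1\Big)g'\Big)+\sum_i\frac{\partial_ih}{z-\lambda_i}\Big]=0 .
\]
We have $\sum_i|z-\lambda_i|^{-2}=N|\im s|/y$ and $|\partial_ih|\lesssim|\nabla_sh|/(N|z-\lambda_i|^2)$. Hence
\[
\E|\Delta|^{2r}\lesssim\E\big[|\im s|(\delta|h|+\delta^2|\nabla_sh|)\big]\lesssim\delta\,\E|\Delta|^{2r-1}+\delta^2\,\E|\Delta|^{2r-2},
\]
where the last step uses \eqref{eq:stab}. H\"older's inequality gives $\|\Delta\|_{L^{2r}}\lesssim\delta$.
\end{proof}

\begin{lemma}\label{le:count}
For $0\leq a\leq N$ let $H_a=\#\{i:\lambda_i\leq\gamma_a\}-a$. For every $p$,
\[
\|H_0\|_{L^p}+\|H_N\|_{L^p}\lesssim1,\qquad\|H_a-H_b\|_{L^p}\lesssim\log^2(2+|a-b|).
\]
\end{lemma}

\begin{proof}
For $1\leq a\leq N-1$ let $w_a=\theta_a+\ii\ell(\theta_a)$, with corresponding $z_a$ and $y_a$. We have $n(\theta_a)\asymp\min(a,N-a)$, so $\ell(\theta_a)\lesssim\sin\theta_a$. Thus $y_a\asymp1/(N\sin\theta_a)$ and $|z_a-\gamma_a|\lesssim y_a$.

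Let $P_a(t)=y_a^2/|z_a-t|^2$. Then $N\int P_a\sigma=Ny_a|\im m(z_a)|\lesssim1$. By Lemma \ref{le:local}, $\sum_iP_a(\lambda_i)=y_a|\im g(z_a)|$ has bounded moments. For real $t$,
\[
\Big|\arg(z_a-t)-\pi\mathbf 1(t>\gamma_a)-y_a\re\frac1{z_a-t}\Big|\lesssim P_a(t).
\]
Indeed, the left side is bounded, and it is $O(y_a^3/|z_a-t|^3)$ when $|z_a-t|\geq Cy_a$. Integrating against $\sum_i\delta_{\lambda_i}-N\sigma\,dx$ gives
\begin{equation}\label{eq:HF}
\|\im F(z_a)+\pi H_a\|_{L^p}\lesssim1 .
\end{equation}

Let $1\leq a<b\leq N-1$, and suppose first that $\min(k,N-k)$ varies by at most a factor $2$ over the integers in $[a,b]$. Then $\sin\theta\asymp\sin\theta_a$ on $[\theta_a,\theta_b]$, and $\theta_b-\theta_a\asymp(b-a)\ell(\theta_a)\lesssim\sin\theta_a$. Join $w_a$ to $w_b$ by two vertical segments and a horizontal one at height $C(b-a)\ell(\theta_a)$. On this path $\ell(\theta)\leq v\lesssim\sin\theta$, so $\|\Phi\|_{L^p}\lesssim1/v$ by Lemma \ref{le:local} and \eqref{eq:sinw}. Integrating and using \eqref{eq:HF}, we get $\|H_a-H_b\|_{L^p}\lesssim\log(2+b-a)$. A general interval $[a,b]\subset[1,N-1]$ is a union of $O(\log(2+b-a))$ intervals of this kind.

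Finally, each $\lambda_i\leq\gamma_1$ satisfies $|z_1-\lambda_i|\lesssim(1+\Gamma)y_1$. The number of such eigenvalues is therefore at most $C(1+\Gamma)^2\sum_iP_1(\lambda_i)$. So $H_0$ and $H_1$ have bounded moments, and by symmetry so do $H_{N-1}$ and $H_N$.
\end{proof}

The next bounds contain no factor that grows with $N$ alone.

\begin{proposition}\label{prop:rigid}
Let $p\geq1$ and $\eps>0$.
\begin{itemize}
\item[1.] For all $j$, $\|u_j\|_{L^p}\lesssim d_j\hj^{\,\eps}$.
\item[2.] There are deterministic $q_j\geq1$, with $\sum_{\hj\leq L}q_j^p\lesssim L$ for all $L\geq1$, such that for all $i,j$
\[
\|u_i-u_j\|_{L^p}\lesssim q_j(d_i+d_j)|i-j|^\eps .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Assume $\eps\leq1/2$, and define
\[
R=1+\max_a\frac{|H_a|}{(1+a)^\eps},\qquad R_a=1+\max_{b\neq a}\frac{|H_b-H_a|}{|b-a|^\eps}.
\]
Bound a high power of each maximum by the corresponding sum. Lemma \ref{le:count} then shows that all moments of $R$ and $R_a$ are bounded, uniformly in $a$ and $N$.

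Put $I_0=(-\infty,-1]$ and $I_{N+1}=(1,\infty)$, and define $a_j$ by $\lambda_j\in I_{a_j}$. Then
\begin{equation}\label{eq:inv}
-H_{a_j}\leq a_j-j\leq-H_{a_j-1},
\end{equation}
where each inequality holds whenever its index lies in $[0,N]$.

For part 1 we may assume $j=\hj$, by symmetry. By \eqref{eq:inv}, $t=|a_j-j|$ satisfies $t\leq R(1+j+t)^\eps$. Hence
\begin{equation}\label{eq:aj}
t\lesssim R^2j^\eps .
\end{equation}
By \eqref{eq:cells}, $d_k\lesssim d_j(1+|k-j|)^{1/3}$. If $a_j\in\{0,N+1\}$, then $t\geq j$, and so $N^{-2/3}\lesssim d_jt^{1/3}$. In all cases $|u_j|\lesssim d_j(1+t)^{4/3}(1+\Gamma)$. This proves part 1, since $\eps$ is arbitrary.

For part 2, note that part 1 gives the bound without the factor $q_j$ if $\hj$ is bounded or if $|i-j|>\hj/2$. So let $\hj$ exceed a large constant, and let $1\leq|i-j|\leq\hj/2$. Let $E_j$ be the event that $|a_k-k|\leq\hj^{\,\eps}$ for all $k$ with $|k-j|\leq\hj/2$. By \eqref{eq:aj} with $\eps/2$ in place of $\eps$, and by symmetry, $\Prob(E_j^c)$ decays faster than any power of $\hj$. By part 1, $\|(u_i-u_j)\mathbf 1_{E_j^c}\|_{L^p}\lesssim d_j$.

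We have $d_k=1/(N\sigma(x_k))$ for some $x_k\in I_k$. With \eqref{eq:cells} this gives $|d_k/d_j-1|\lesssim|k-j|/\hj$ for $|k-j|\leq3\hj/4$. On $E_j$, therefore, for $k\in\{i,j\}$,
\[
|u_k-(a_k-k)d_j|\lesssim d_j\big(1+\hj^{\,\eps-1}(|i-j|+\hj^{\,\eps})\big)\lesssim d_j|i-j|^\eps .
\]
By \eqref{eq:inv}, $t'=|(a_i-i)-(a_j-j)|$ satisfies $t'\leq2R_{a_j}(1+|i-j|+t')^\eps$. Hence $t'\lesssim R_{a_j}^2|i-j|^\eps$. This proves the bound with
\[
q_j=1+\|R_{a_j}^2\mathbf 1_{E_j}\|_{L^p},
\]
where we set $q_j=1$ for bounded $\hj$. For $1\leq a\leq N$, the number of $j$ with $a_j=a$ is $1+H_a-H_{a-1}\leq R_a$. Thus
\[
\sum_{\hj\leq L}q_j^p\lesssim L+\sum_{\hat a\leq2L}\E R_a^{2p+1}\lesssim L .\qedhere
\]
\end{proof}

\subsection{Linearization}

In this subsection and the next, $p\geq2$ and $0<\eps\leq1/18$ are fixed. Take $\theta\in J_j$ with $n=n(\theta)\geq1$, and write $\ell=\ell(\theta)$. Then $\ell\leq\sin\theta$ and $N\ell^3\leq1$. For $\phi\in J_i$,
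\begin{equation}\label{eq:ij}
d_j\asymp\frac1{N\sin\theta},\qquad d_i\lesssim\frac1{N\sin\phi},\qquad1+|i-j|\lesssim\Big(1+\frac{|\theta-\phi|}\ell\Big)^3 .
\end{equation}
The last bound holds because $|i-j|\lesssim1+N|\theta-\phi|\sin^2\theta+N|\theta-\phi|^3$.

\begin{definition}
Let $A\geq1$. A random vector $\lambda\in\R^N$, with any law, is $A$-rigid at $\theta$ if for all $i$
\[
\|\lambda_i-\bar\gamma_i\|_{L^{10p}}\leq A(d_i+d_j)(1+|i-j|)^\eps .
\]
\end{definition}

For such a vector we define $\lambda(x)$, $Y_N$, $S$ and $\Phi$ as before. We also put
\begin{gather*}
\mathsf a=\frac1{z-\lambda(x)},\qquad\mathsf b=\frac1{z-x},\qquad\zeta=|\lambda(x)-x||\mathsf b|,\qquad Q=|\mathsf a/\mathsf b|,\\
\Xi(z)=N\int Q^2\zeta^2\sigma\,dx .
\end{gather*}
Note that $S=N\int(\mathsf a-\mathsf b)\sigma\,dx$, that $|\mathsf a|,|\mathsf b|\leq1/y$, and that
\[
|\mathsf a-\mathsf b|=Q\zeta|\mathsf b|,\qquad|\mathsf a-\mathsf b-(\lambda(x)-x)\mathsf b^2|=Q\zeta^2|\mathsf b| .
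\]

\begin{lemma}\label{le:taylor}
Let $\lambda$ be $A$-rigid at $\theta$. Let $w=\theta+\ii v$ with $v\geq\ell$, and put $K=\sinh v/\ell$. Then, for $r=0,1,2$,
\begin{gather}
\|S^{(r)}(z)\|_{L^{2p}}\lesssim A^5K^{3\eps}y^{-r-1},\qquad\|\Xi(z)\|_{L^p}\lesssim A^{10}K^{6\eps-1},\label{eq:SXi}\\
\|\Phi(w)-\T(\pi Y_N)(w)\|_{L^p}\lesssim A^{10}K^{6\eps-1}|\sin w|/y .\label{eq:lin}
\end{gather}
\end{lemma}

\begin{proof}
Let $x=-\cos\phi$ and $V=K+|\theta-\phi|/\ell\geq1$. By \eqref{eq:dist},
\[
\tfrac14(\sin\theta+\sin\phi)\ell V\leq|z-x|\leq2yV^2 .
\]
Together with \eqref{eq:ij}, this gives
\begin{equation}\label{eq:zeta}
\|\zeta\|_{L^{10p}}\lesssim AV^{3\eps-1}\frac{\sin\theta}{\sin\phi}.
\end{equation}
We also have $\|\zeta\|_{L^{10p}}\lesssim AV^{3\eps-2/3}$. If $\sin\phi\geq\frac12\sin\theta$, this follows from \eqref{eq:zeta}. Otherwise $V\geq n/2$, and the bound $d_i+d_j\lesssim N^{-2/3}$ gives $\|\zeta\|_{L^{10p}}\lesssim An^{1/3}V^{3\eps-1}$, which suffices.

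If $\zeta\leq1/2$ then $Q\leq2$, and in any case $Q\leq2V^2$. So $Q\lesssim1+V^2\zeta^4$. Since $12\eps\leq2/3$, it follows that $\|Q\|_{L^{5p/2}}\lesssim A^4$.

Now $|S^{(r)}|\lesssim y^{-r}N\int Q\zeta|\mathsf b|\sigma\,dx$, and $\sigma\,dx=\frac2\pi\sin^2\phi\,d\phi$. By \eqref{eq:zeta} and the inequalities of H\"older and Minkowski,
\begin{align*}
\|S^{(r)}\|_{L^{2p}}&\lesssim A^5y^{-r}N\sin\theta\int V^{3\eps-2}\frac{d\phi}\ell\lesssim A^5y^{-r}N\sin\theta\,K^{3\eps-1},\\
\|\Xi\|_{L^p}&\lesssim A^{10}\int V^{6\eps-2}\frac{d\phi}\ell\lesssim A^{10}K^{6\eps-1}.
\end{align*}
As $K=Ny\sin\theta$, this is \eqref{eq:SXi}. By \eqref{eq:T},
\[
|\Phi-\T(\pi Y_N)|\leq\frac{|\sin w|}y\,N\int Q\zeta^2\sigma\,dx ,
\]
and the integral is estimated in the same way as $\Xi$.
\end{proof}

\subsection{The coupling}

Let $W$ be a white noise on $(0,\pi)\times[0,\infty)$. The processes
\[
B_i(t)=\sqrt{2N/\pi}\int_0^t\!\int_{J_i}\sin\phi\,W(d\phi,ds)
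\]
are independent standard Brownian motions. Let $\lambda(t)$ solve \eqref{eq:dbm} with these $B_i$, and let $Z(t)$ solve
\[
d\hat Z_k=-k(\hat Z_k-\mu_k)\,dt+\sqrt{\frac8{\beta\pi}}\int_0^\pi\sin k\phi\,W(d\phi,dt),\qquad k\geq1 .
\]
Start them from the law \eqref{eq:gbe} and the law of $Z$, independently of each other and of $W$. Each of the two processes is then stationary. Our coupling is the pair $(\lambda(N),Z(N))$ at time $t=N$. Summing the variances and the means of the coefficients gives, at every time,
\begin{equation}\label{eq:gauss}
\|\T Z(\theta+\ii v)\|_{L^p}\lesssim1/\sinh v .
\end{equation}

\begin{lemma}\label{le:dyn}
Let $w=\theta+\ii\eta\in\Omega$ with $M=\eta/\ell\geq1$, and let $0<T\leq N$. Let $\tilde\lambda$ be an adapted solution of \eqref{eq:dbm} on $[N-T,N]$, with the same $B_i$, that is $A$-rigid at $\theta$ at every time. Let $\tilde Y$ be its quantile process at time $N$, and let $\tilde\Phi_t$ be its function $\Phi$ at time $t$. Then
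\[
\eta\|\T(\pi\tilde Y-Z(N))(w)\|_{L^p}\lesssim A^{10}M^{6\eps-1}+\eta\|\tilde\Phi_{N-T}(w+\ii T)\|_{L^p}+\frac\eta{\sinh T}.
\]
\end{lemma}

\begin{proof}
Note that $n\geq M\geq1$. We drop the tildes. By It\^o's formula, the drift of $F_t(z)$ is $zg-N-g^2/(4N)+\kappa g'/N$. Insert $g=Nm+S$, and use $z-m/2=\ii\sin w$ and the equation for $m$. This gives
\[
dF=\Big(\ii\partial_wF+\kappa m'-\frac{S^2}{4N}+\frac{\kappa S'}N\Big)dt+\sqrt{\frac2{\beta\pi}}\int_0^\pi\frac{\sin\phi\,W(d\phi,dt)}{\lambda(x)-z},
\]
where $x=-\cos\phi$. Let $G=\sum_k\hat Z_ke^{\ii kw}$. Since $m'(z)=-4e^{2\ii w}/(1-e^{2\ii w})$, we have $\kappa m'=\sum_kk\mu_ke^{\ii kw}$. By \eqref{eq:series},
\[
dG=(\ii\partial_wG+\kappa m')\,dt+\sqrt{\frac2{\beta\pi}}\int_0^\pi\frac{\sin\phi\,W(d\phi,dt)}{x-z}.
\]
Subtract, differentiate in $w$, and evaluate along $w_t=w+\ii(N-t)$. The transport terms cancel, and
\[
(\Phi_N-\T Z(N))(w)=(\Phi_{N-T}-\T Z(N-T))(w+\ii T)+\mathcal D+\mathcal M,
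\]
where
\begin{align*}
\mathcal D&=\int_{N-T}^N\frac{\sin w_t}N\Big(\kappa S''-\frac{SS'}2\Big)dt,\\
\mathcal M&=\sqrt{\frac2{\beta\pi}}\int_{N-T}^N\sin w_t\int_0^\pi(\mathsf a^2-\mathsf b^2)\sin\phi\,W(d\phi,dt).
\end{align*}
The integrands are evaluated at time $t$ and at $z=-\cos w_t$.

At height $v=\im w_t\geq\eta$ we have $|\sin w_t|/y\leq2/\eta$, by \eqref{eq:sinw}. Also $Ny^2=\ell K^2$ and $K\geq v/\ell$. So \eqref{eq:SXi} gives
\[
\eta\|\mathcal D\|_{L^p}\lesssim A^{10}\int_\eta^\infty K^{6\eps-2}\frac{dv}\ell\lesssim A^{10}M^{6\eps-1}.
\]
Next, $\int|\mathsf a^2-\mathsf b^2|^2\sigma\,dx\leq4\Xi/(Ny^4)$. By the Burkholder--Davis--Gundy and Minkowski inequalities,
\[
\eta^2\|\mathcal M\|_{L^p}^2\lesssim\int_\eta^{\eta+T}\frac{\|\Xi\|_{L^{p/2}}}{Ny^2}\,dv\lesssim A^{10}\int_\eta^\infty K^{6\eps-3}\frac{dv}\ell\lesssim A^{10}M^{6\eps-2}.
\]
We conclude by \eqref{eq:lin} at time $N$ and \eqref{eq:gauss} at time $N-T$.
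\end{proof}

The following is our main estimate.

\begin{proposition}\label{prop:point}
Let $p\geq2$ and $\delta>0$. There are deterministic $b_j\geq1$, with $\sum_{\hj\leq L}b_j^2\lesssim L$ for all $L\geq1$, such that in the above coupling
\[
\eta\|\T(\pi Y_N-Z)(w)\|_{L^p}\lesssim b_j\Big(1+\frac\eta{\ell(\theta)}\Big)^{\delta-1}
\]
for all $w=\theta+\ii\eta\in\Omega$ with $\theta\in J_j$.
\end{proposition}

\begin{proof}
Take $\eps\leq\min(\delta/26,1/18)$. Let $q_j$ be given by Proposition \ref{prop:rigid} with exponent $10p$, and put $b_j=q_j^{10}$. These numbers have the required sums. Write $M=\eta/\ell$, so that $M\leq n$.

Subtracting a number $a$ from all eigenvalues changes $Y_N$ by $-aN\sigma$. It therefore changes $\T(\pi Y_N)$ by $-2\ii aNe^{\ii w}$. If $n\geq1$ and $\|a\|_{L^p}\lesssim q_jd_jn^\eps$, the cost of this translation is
\begin{equation}\label{eq:shift}
\eta\|2aN\|_{L^p}\lesssim q_jn^\eps\eta/\sin\theta=q_jMn^{\eps-1}.
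\end{equation}

\emph{Case 1: $n<1$.} Here $N^{1/3}\leq1/\eta$. By Proposition \ref{prop:rigid},
\[
\|Y_N(\phi)\|_{L^p}\lesssim(1+n(\phi))^\eps\lesssim(1+|\theta-\phi|/\eta)^{3\eps}.
\]
By \eqref{eq:kernel} and \eqref{eq:gauss}, $Y_N$ and $Z$ each contribute $O(1)$. This suffices since $M<1$.

\emph{Case 2: $M<1\leq n$.} Subtract $a=u_j$ from all eigenvalues. By Proposition \ref{prop:rigid} and \eqref{eq:ij}, the new quantile process satisfies
\[
\|\tilde Y(\phi)\|_{L^p}\lesssim q_j\,\frac{\sin\theta+\sin\phi}{\sin\theta}\,(1+|\theta-\phi|/\eta)^{3\eps}.
\]
Now \eqref{eq:kernel}, \eqref{eq:gauss} and \eqref{eq:shift} give the bound $O(q_j)$.

\emph{Case 3: $M\geq1$ and $M^2>n$.} Since $\hi\leq\hj+|i-j|$, Proposition \ref{prop:rigid} shows that $\lambda(t)$ itself is $A$-rigid with $A\lesssim n^\eps\leq M^{2\eps}$. Apply Lemma \ref{le:dyn} with $T=N$. The crude bound $|S|\leq N(2+\Gamma)/y^2$ gives
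\[
\eta\|\Phi_0(w+\ii N)\|_{L^p}\lesssim\frac N{\sin\theta\sinh N}\lesssim\frac1N\leq\frac1M .
\]
The total is $O(M^{26\eps-1})$.

\emph{Case 4: $1\leq M^2\leq n$.} Take $T=M\eta=M^2\sin\theta/n$ and $t_0=N-T$. Let $\mathcal B$ be a block of $L=\lceil M^2\rceil\leq N$ consecutive indices containing $j$, and let $\bar u(t)$ be the average of $u_i(t)$ over $\mathcal B$.

The average of $d_i$ over $\mathcal B$ is $O(d_j)$. This is clear if $L\leq\hj/2$, and otherwise it follows from $\sum_{i\in\mathcal B}\hi^{-1/3}\lesssim L^{2/3}$. Proposition \ref{prop:rigid} and \eqref{eq:lz} thus give, for $t\in[t_0,N]$,
\begin{gather*}
\|\bar u(t)-u_j(t)\|_{L^{10p}}\lesssim q_jd_jM^{2\eps},\qquad\|\bar u(t)\|_{L^{10p}}\lesssim q_jd_jn^\eps,\\
\|\bar u(t)-\bar u(t_0)\|_{L^{10p}}\lesssim\sqrt{\ell/N}\asymp d_j .
\end{gather*}
The process $\tilde\lambda_i(t)=\lambda_i(t)-e^{t_0-t}\bar u(t_0)$ is adapted and solves \eqref{eq:dbm} on $[t_0,N]$ with the same $B_i$. Moreover,
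\begin{align*}
\tilde\lambda_i(t)-\bar\gamma_i={}&(u_i(t)-u_j(t))+(u_j(t)-\bar u(t))\\
&+(\bar u(t)-\bar u(t_0))+(1-e^{t_0-t})\bar u(t_0).
\end{align*}
As $Tn^\eps\leq M^2n^{\eps-1}\leq M^{2\eps}$, the vector $\tilde\lambda(t)$ is $A$-rigid with $A\lesssim q_jM^{2\eps}$.

At height $\eta+T\leq2\sin\theta$ we have $K\asymp M^2$. So \eqref{eq:SXi} and \eqref{eq:sinw} give
\[
\eta\|\tilde\Phi_{t_0}(w+\ii T)\|_{L^p}\lesssim A^5M^{6\eps}\eta/T=A^5M^{6\eps-1}.
\]
Lemma \ref{le:dyn} now yields the bound $O(q_j^{10}M^{26\eps-1})$ for $\tilde Y$. By \eqref{eq:shift}, returning to $Y_N$ costs $O(q_jMn^{\eps-1})=O(q_jM^{2\eps-1})$.
\end{proof}

It remains to pass from $Y_N$ to $X_N$. We have $Y_N-X_N=f_1+f_2$, where for $x\in I_i$
\[
f_1(x)=N(\sigma(x)-\sigma(\gamma_i))u_i,\qquad f_2(x)=N\sigma(x)(\bar\gamma_i-x).
\]
Since $|\sigma(x)-\sigma(\gamma_i)|\leq|J_i|$, Proposition \ref{prop:rigid} and \eqref{eq:cells} give
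\begin{equation}\label{eq:f1}
\|f_1(\phi)\|_{L^p}\lesssim(1+N\sin^3\phi)^{\eps-1}.
\end{equation}

\begin{lemma}\label{le:XY}
For $p\geq2$, $\delta>0$ and $w=\theta+\ii\eta\in\Omega$,
\[
\eta\|\T(Y_N-X_N)(w)\|_{L^p}\lesssim\Big(1+\frac\eta{\ell(\theta)}\Big)^{\delta-1}+(1+n(\theta))^{-2/3}.
\]
\end{lemma}

\begin{proof}
Take $\eps\leq\min(\delta/6,1/18)$ and insert \eqref{eq:f1} in \eqref{eq:kernel}. The region $\sin\phi\geq\frac12\sin\theta$ contributes $O((1+n)^{\eps-1})$. On its complement $|\theta-\phi|\geq\frac12\sin\theta$, so the kernel is at most $4\sin\phi/\sin^2\theta$. The complement thus contributes at most
\[
C\min(\sin^2\theta,N^{-2/3})/\sin^2\theta\lesssim(1+n)^{-2/3}.
\]

Next, $|f_2|\lesssim1$, so $\eta|\T f_2|\lesssim1$. Suppose that $M=\eta/\ell\geq1$. The deterministic vector $(\bar\gamma_i)$ is $1$-rigid, and we use $\mathsf a$ and $\Xi$ for this vector. Since $f_2$ has integral zero over each $I_i$,
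\[
\Big|\int f_2\,\mathsf b^2\,dx\Big|=\Big|\int f_2\,(\mathsf b^2-\mathsf a^2)\,dx\Big|\leq\frac{2\Xi}y .
\]
By \eqref{eq:T}, \eqref{eq:sinw} and \eqref{eq:SXi}, $\eta|\T f_2|\lesssim M^{6\eps-1}$.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{le:low}
For all $\alpha,\beta>0$, both $\W_{1,\alpha}(\pi X_N,Z)^2$ and $\W_{1,\alpha}(\pi Y_N,Z)^2$ are at least a constant times $\sum_j|J_j|^{2\alpha+1}$.
\end{lemma}

\begin{proof}
On each $J_j$, both $X_N$ and $Y_N$ are linear combinations of $1$, $\sin\theta$ and $\sin2\theta$. Fix a four-dimensional subspace of $C_c^\infty(0,1)$ and transplant it affinely to $J_j$. It contains a function $\psi_j$ that is orthogonal to these three functions and has $\|\psi_j\|_0=1$. Norms on a finite-dimensional space are equivalent, so $\int|\psi_j^{(r)}|^2d\theta\lesssim|J_j|^{-2r}$ for each integer $r\geq0$. The supports are disjoint, so
\[
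\Big\|\sum_jc_j\psi_j\Big\|_r^2\lesssim\sum_jc_j^2|J_j|^{-2r}.
\]
Interpolation between weighted $\ell^2$ spaces extends this to all real $r\geq0$. By duality, in any coupling and for $f=\pi X_N$ or $f=\pi Y_N$,
\[
\|f-Z\|_{-\alpha}^2\gtrsim\sum_j|J_j|^{2\alpha}\langle f-Z,\psi_j\rangle_0^2=\sum_j|J_j|^{2\alpha}\langle Z,\psi_j\rangle_0^2 .
\]
By Cauchy--Schwarz, $\operatorname{Var}\langle Z,\psi_j\rangle_0\asymp\|\psi_j\|_{-1/2}^2\geq\|\psi_j\|_{1/2}^{-2}\gtrsim|J_j|$. The last sum is $|\mathcal G|^2$ for a Gaussian vector $\mathcal G$. Since $\E|\mathcal G|^4\leq3(\E|\mathcal G|^2)^2$, H\"older's inequality gives $(\E|\mathcal G|)^2\geq\frac13\E|\mathcal G|^2$. The claim follows.
\end{proof}

\begin{lemma}\label{le:bias}
The limit $c(\beta)=\lim_{N\to\infty}2N^{2/3}\,\E\int_{-1}^1X_N\,dx$ exists for each $\beta>0$. It is positive for $\beta\geq2$, and it vanishes for at most one $\beta$.
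\end{lemma}

\begin{proof}
By symmetry, $\E u_{N+1-j}=-\E u_j$. Hence
\[
\E\int X_N\,dx=\sum_{j\leq N/2}Nd_j\big(\sigma(\gamma_j)-\sigma(\gamma_{j-1})\big)\E u_j .
\]
For fixed $j$, $2N^{2/3}(1+\gamma_j)\to t_j=(3\pi j/2)^{2/3}$. The coefficient of $\E u_j$ is $O(1/j)$ uniformly in $N$, and it converges to
\[
\omega_j=\tfrac32\big(j^{2/3}-(j-1)^{2/3}\big)\big(j^{1/3}-(j-1)^{1/3}\big).
\]
This sequence decreases to zero, with $\omega_1=3/2$ and $\omega_2<1/4$. Also $2N^{2/3}\sum_{j\leq J}(1+\bar\gamma_j)\to\frac35Jt_J$.

By Proposition \ref{prop:rigid}, $N^{2/3}\|u_j\|_{L^2}\lesssim j^{\eps-1/3}$. This gives both uniform integrability and a summable majorant. So Proposition \ref{prop:airy} and summation by parts show that the limit exists and equals
\begin{equation}\label{eq:c}
c(\beta)=\sum_{J\geq1}(\omega_J-\omega_{J+1})e_J,\qquad e_J=\E\sum_{j\leq J}\Lambda_j-\tfrac35Jt_J .
\end{equation}
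There is no boundary term, because $e_J=O(J^{2/3+\eps})$.

Let $\beta=2$ and $h(t)=\E\sum_j(t-\Lambda_j)_+$. Then $h''(t)=\Ai'(-t)^2+t\Ai(-t)^2$ and $h'''(t)=\Ai(-t)^2$. The function $\frac14h'''+th'-\frac52h$ tends to zero at $-\infty$, and its second derivative vanishes by the Airy equation. It is therefore zero. For $t>0$ this says
\[
(t^{-5/2}h)'=-\tfrac14t^{-7/2}\Ai(-t)^2 .
\]
As $t\to\infty$ we have $h''(t)\sim\sqrt t/\pi$, so $t^{-5/2}h(t)\to\frac4{15\pi}$. Using $|\Ai|\leq1$, we get $h(t)\leq\frac4{15\pi}t^{5/2}+\frac1{10}$ for $t>0$.

For every $t$, $\sum_{j\leq J}\Lambda_j\geq Jt-\sum_j(t-\Lambda_j)_+$. Take $t=t_J$, for which $\frac4{15\pi}t_J^{5/2}=\frac25Jt_J$. This gives $e_J\geq-1/10$ for all $J$. On the other hand, $\frac35t_1<1.69$ and $\E\Lambda_1>1.75$, so $e_1>0.06$. By \eqref{eq:c},
\[
c(2)\geq(\omega_1-\omega_2)e_1-\omega_2/10>0.075-0.025>0 .
\]

Finally, regard $e_J$ as a function of the noise strength $\tau$ in Proposition \ref{prop:airy}. By Ky Fan's principle, $\sum_{j\leq J}\Lambda_j$ is the infimum, over orthonormal $J$-tuples, of the sum of the values of the quadratic form. It is thus an infimum of affine functions of $\tau$. So $e_J$ is concave on $\R$, and it is even because $B$ and $-B$ have the same law. By \eqref{eq:c}, $c$ is a concave non-increasing function of $\tau=2/\sqrt\beta>0$. It is positive at $\tau=\sqrt2$. Hence it is positive for $\tau\leq\sqrt2$ and has at most one zero.
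\end{proof}

\subsection{Conclusion of the proofs}

\emph{Upper bounds.} We may assume $p\geq2$. By Lemma \ref{le:norm} and Minkowski's inequality, any random $f\in\mathcal S_{-\alpha}$ satisfies
\begin{equation}\label{eq:mink}
(\E\|f\|_{-\alpha}^p)^{2/p}\lesssim\iint_\Omega\eta^{2\alpha-1}\big(\eta\|\T f(\theta+\ii\eta)\|_{L^p}\big)^2d\theta\,d\eta .
\end{equation}
Let $\delta>0$ be small and put $a=\min(\alpha,1-2\delta)$. Splitting the integral at $\eta=\ell$ shows that
\[
\int_0^{\sin\theta}\eta^{2\alpha-1}(1+\eta/\ell)^{2\delta-2}d\eta\lesssim(\sin\theta)^{2\alpha}(1+n(\theta))^{-2a}.
\]
On $J_j$ we have $\sin\theta\lesssim(\hj/N)^{1/3}$. So Proposition \ref{prop:point} and \eqref{eq:cells} give
\begin{align}
(\E\|\pi Y_N-Z\|_{-\alpha}^p)^{2/p}&\lesssim N^{-(2\alpha+1)/3}\sum_jb_j^2\,\hj^{\,(2\alpha-2)/3-2a}\notag\\
&\lesssim N^{-(2\alpha+1)/3}\sum_{j=1}^Nj^{(2\alpha-2)/3-2a},\label{eq:final}
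\end{align}
where the $b_j$ were removed by summing over dyadic ranges of $\hj$.

For $\alpha<1$ choose $\delta$ so that $a=\alpha$. Then \eqref{eq:final} is the right side of \eqref{eq:cellsum}, which has order $r_N(\alpha)^2$. For $1\leq\alpha<5/2$ the exponent of $j$ is $(2\alpha-8)/3+4\delta$. This is below $-1$ for small $\delta$, so the sum is bounded. For $\alpha\geq5/2$, \eqref{eq:final} is $O(N^{-2+4\delta})$. This proves the upper bounds of Theorem \ref{th:quant}.

For $X_N$ we also insert Lemma \ref{le:XY} in \eqref{eq:mink}. Its first term again gives \eqref{eq:final}, which is $O(r_N(\alpha)^2)$ for every $\alpha$. Its second term gives
\[
N^{-(2\alpha+1)/3}\sum_{j=1}^Nj^{2\alpha/3-2}\asymp\begin{cases}N^{-(2\alpha+1)/3},&\alpha<3/2,\\ N^{-4/3}\log N,&\alpha=3/2,\\ N^{-4/3},&\alpha>3/2.\end{cases}
\]
This too is $O(r_N(\alpha)^2)$, and part 1 of Theorem \ref{th:main} follows.

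\medskip

\emph{Lower bounds.} Lemma \ref{le:low} and \eqref{eq:cells} give part 2 of Theorem \ref{th:main}, and the lower bounds of Theorem \ref{th:quant} for $\alpha<5/2$. In the remaining cases we use Jensen's inequality in the form $\W_{1,\alpha}(f,Z)\geq\|\E f-\E Z\|_{-\alpha}$.

The second sine coefficient of $\pi Y_N$ is
\[
-4\int xY_N\,dx=-2\Big(\sum_i\lambda_i^2-\frac N4\Big)+2N\int(\lambda(x)-x)^2\sigma\,dx .
\]
The first term has mean $-2\kappa=\mu_2$. The second is at least $c/N$, because $\lambda(x)$ is constant on bulk cells of length $\asymp1/N$. This completes the proof of Theorem \ref{th:quant}.

Now let $\alpha\geq3/2$ and $c(\beta)\neq0$. For odd $k$ we have $\mu_k=0$ and $\hat f_k=\frac2\pi\int fU_{k-1}\,dx$, where the Chebyshev polynomial $U_{k-1}$ is even. The functions $\E Y_N$ and $f_2$ are odd almost everywhere, so
\[
\E\int X_NU_{k-1}\,dx=-\E\int f_1U_{k-1}\,dx .
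\]
Since $U_{k-1}(\pm1)=k$ and $|U_{k-1}'|\lesssim k^3$ on $[-1,1]$, we have $|U_{k-1}(x)-k|\lesssim k^3(1-x^2)$. By \eqref{eq:f1}, $\E\int|f_1|(1-x^2)\,dx\lesssim N^{\eps-1}$. Comparing with the case $k=1$, we find
\[
\E\int X_NU_{k-1}\,dx=k\,\E\int X_N\,dx+O(k^3N^{\eps-1})=\Big(\frac{c(\beta)}2+o(1)\Big)kN^{-2/3},
\]
uniformly in odd $k\leq N^{1/10}$. For large $N$ it follows that
\[
\W_{1,\alpha}(\pi X_N,Z)^2\gtrsim N^{-4/3}\sum_{k\leq N^{1/10},\ k\text{ odd}}k^{2-2\alpha}\asymp r_N(\alpha)^2 .
\]
By Lemma \ref{le:bias}, this proves part 3 of Theorem \ref{th:main}.\qed

\begin{thebibliography}{99}

\bibitem{ah} A. Adhikari and J. Huang, Dyson Brownian motion for general $\beta$ and potential at the edge, arXiv:1810.08308.

\bibitem{asz} L. Ambrosio, G. Savar\'e and L. Zambotti, Existence and stability for Fokker--Planck equations with log-concave reference measure, Probab. Theory Related Fields 145 (2009).

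\bibitem{ahmp} J. Angst, R. Herry, D. Malicet and G. Poly, Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles, arXiv:2403.17211.

\bibitem{bornemann} F. Bornemann, On the numerical evaluation of distributions in random matrix theory: a review, Markov Process. Related Fields 16 (2010); arXiv:0904.1581.

\bibitem{beyy} P. Bourgade, L. Erd\H{o}s, H.-T. Yau and J. Yin, Fixed energy universality for generalized Wigner matrices, Comm. Pure Appl. Math. 69 (2016).

\bibitem{bmp} P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, Comm. Math. Phys. 390 (2022); arXiv:2103.06841.

\bibitem{cepa} E. C\'epa and D. L\'epingle, Diffusing particles with electrostatic repulsion, Probab. Theory Related Fields 107 (1997).

\bibitem{cl} G. Cipolloni and P. Lopatto, Sobolev convergence of log-determinants for smooth Wigner matrices, arXiv:2605.27222.

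\bibitem{fks} Y. V. Fyodorov, B. A. Khoruzhenko and N. J. Simm, Fractional Brownian motion with Hurst index $H=0$ and the Gaussian Unitary Ensemble, Ann. Probab. 44 (2016).

\bibitem{gustavsson} J. Gustavsson, Gaussian fluctuations of eigenvalues in the GUE, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005).

\bibitem{hl} J. Huang and B. Landon, Local law and mesoscopic fluctuations of Dyson Brownian motion for general $\beta$ and potential, arXiv:1612.06306.

\bibitem{israelsson} S. Israelsson, Asymptotic fluctuations of a particle system with singular interaction, Stochastic Process. Appl. 93 (2001).

\bibitem{johansson} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, Duke Math. J. 91 (1998).

\bibitem{llw} G. Lambert, M. Ledoux and C. Webb, Quantitative normal approximation of linear statistics of $\beta$-ensembles, Ann. Probab. 47 (2019).

\bibitem{lp} G. Lambert and E. Paquette, Strong approximation of Gaussian $\beta$-ensemble characteristic polynomials: the hyperbolic regime, arXiv:2001.09042.

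\bibitem{ls} B. Landon and P. Sosoe, Almost-optimal bulk regularity conditions in the CLT for Wigner matrices, arXiv preprint, 2022.

\bibitem{luecking} D. H. Luecking, Inequalities on Bergman spaces, Illinois J. Math. 25 (1981).

\bibitem{lz} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Ast\'erisque 157--158 (1988).

\bibitem{rrv} J. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011).

\bibitem{tw} C. A. Tracy and H. Widom, Level-spacing distributions and the Airy kernel, Comm. Math. Phys. 159 (1994).

\bibitem{webb} C. Webb, Global spectral fluctuations in the Gaussian Unitary Ensemble, arXiv preprint, October 2015.

\bibitem{zhang} A. Zhang, Almost-optimal CLT for G$\beta$E via Lorentzian polynomials, arXiv:2610.24211.

\end{thebibliography}

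\end{document}
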